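\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bw}{\bm{w}}
\newcommand{\hw}{\widehat{\bm{w}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\eproj}{\varepsilon_{\mathrm{proj}}}
\newcommand{\ebias}{\varepsilon_{\mathrm{bias}}}
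\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\SubOpt}{\operatorname{Sub-Opt}}

\title{Optimism on Average: A Short Analysis of Langevin Actor-Critic\\
for Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lin2026optimistic} proved that a log-linear actor paired with a Langevin Monte Carlo critic learns a linear MDP, up to a projection error, from $\tO(\epsilon^{-4})$ on-policy or $\tO(\epsilon^{-2})$ off-policy trajectories. Their proof makes the randomized critic optimistic at all state-action pairs at once. We give a short, self-contained proof that avoids this requirement. The regret depends on the critic's errors only through two policies, and both are fixed before the critic draws its noise. A scalar Gaussian estimate and an exchange of expectations therefore suffice. One argument covers both settings and every log-linear actor. It also shows that logarithmically many critic samples are enough, and it lowers the dimension factors from $d_\phi^4$ to $d_\phi^2$ on-policy and from $d_\phi^4+d_\phi^2d_x$ to $d_\phi^2+d_\phi d_x$ off-policy.
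\end{abstract}

\section{Introduction}

Exploration in linear Markov decision processes (MDPs) is usually driven by an upper confidence bound (UCB) bonus added to a ridge estimate \citep{jin2020}. An alternative is to take the largest of $M$ randomly perturbed estimates \citep{ishfaq2021}, which can be produced by Langevin Monte Carlo (LMC), that is, by noisy gradient descent \citep{xu2022,ishfaq2024}. \citet{lin2026optimistic} combined such a critic with a projected natural policy gradient (PNPG) actor. Their main result (Theorems 6.1 and 6.2 there) bounds the sample complexity of this method with on-policy and with off-policy data. We know of no other proof of it. The later extension of PNPG to concave utilities \citep{lin2026concave} uses explicit bonuses.

Analyses of this kind make the random perturbation imitate a bonus at every state-action pair. In offline learning, \citet{nguyen2023} do so by a union bound over a finite state-action space. For general state spaces, \citet{lin2026optimistic} use a net of the unit sphere, an anti-concentration event on that net, and a sharp bound on the norm of each Gaussian vector to pass from the net to all directions. For linear bandits, \citet{kitamura2026} simplify the analysis by modifying Thompson sampling so that it is optimistic in expectation. They attribute the dimension factor that they still lose to the dependence of the chosen action on the noise. An actor, however, chooses its policy before the critic evaluates it. This suggests the following question:

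\begin{center}
\textit{Does an actor-critic method need its randomized critic to be optimistic everywhere?}
\end{center}

It does not, and dropping the requirement gives a shorter proof of a stronger theorem (Table~\ref{tab}).

\begin{table}[ht]
\centering
\caption{Trajectories needed for suboptimality $\tO(\epsilon+\eproj)$, with logarithmic factors omitted. Here $d_\phi$ and $d_x$ are the dimensions of the MDP and policy features, and $H$ is the horizon.}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
\textbf{Analysis} & \textbf{Critic} & \textbf{On-Policy} & \textbf{Off-Policy}\\
\midrule
\citet{lin2026optimistic} & LMC, $M=\tO(d_\phi)$ & $d_\phi^4H^8\epsilon^{-4}$ & $(d_\phi^4+d_\phi^2d_x)H^4\epsilon^{-2}$\\
\citet{lin2026optimistic} & UCB & $d_\phi^3H^8\epsilon^{-4}$ & $(d_\phi^3+d_\phi d_x)H^4\epsilon^{-2}$\\
Theorem~\ref{thm:main} & LMC, $M=\tO(d_\phi)$ & $d_\phi^3H^8\epsilon^{-4}$ & $(d_\phi^3+d_\phi d_x)H^4\epsilon^{-2}$\\
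Theorem~\ref{thm:main} & LMC, $M=\tO(1)$ & $d_\phi^2H^8\epsilon^{-4}$ & $(d_\phi^2+d_\phi d_x)H^4\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution 1.} In Section~\ref{sec:actor}, one telescoping sum bounds both the regret of the actor and its log-probabilities. The second bound makes it unnecessary to control the actor's parameters, so the projection step enters the statistical analysis only through its error $\eproj$.

\paragraph{Contribution 2.} In Section~\ref{sec:critic}, we let the perturbation be too small or too large on a random set of state-action pairs, and show that the optimal and current policies rarely visit this set. This is the main simplification: it eliminates the sphere net and the argument built on it. The critic's parameters then need only a crude polynomial bound, which Markov's inequality supplies, and the temperature is given by a formula instead of a fixed-point inequality.

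\paragraph{Contribution 3.} In Section~\ref{sec:main}, we prove a single bound with explicit constants that implies both theorems of \citet{lin2026optimistic} for their algorithm. We assume none of their lemmas. Apart from basic probability and linear algebra, we use only the three textbook facts listed in Appendix~\ref{app:tools}.

The other ingredients are known, and we credit and reprove them where they appear.

\section{Preliminaries}

This section fixes the setting, which is that of \citet{lin2026optimistic}.

\paragraph{Finite-Horizon Linear MDP.} The MDP has a measurable state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, a horizon $H$, an initial state $s_1$, rewards $r_h\colon\cS\times\cA\to[0,1]$ and transition kernels $\mathbb{P}_h$. We write $\mathbb{P}_hV(s,a)=\int V\,\mathrm{d}\mathbb{P}_h(\cdot\mid s,a)$. It is \emph{linear} \citep{jin2020} in known features $\bphi(s,a)\in\R^{d_\phi}$ with $\|\bphi\|\le1$. That is, $r_h=\bphi^\top\bm{\upsilon}_h$ and $\mathbb{P}_h(\cdot\mid s,a)=\bphi(s,a)^\top\bm{\psi}_h(\cdot)$, where $\|\bm{\upsilon}_h\|\le\sqrt{d_\phi}$ and $\|\int V\,\mathrm{d}\bm{\psi}_h\|\le\sqrt{d_\phi}$ for all measurable $V\colon\cS\to[0,1]$. Unmarked norms are Euclidean or operator norms, and $\|\bm v\|_{\bm A}^2=\bm v^\top\bm A\bm v$.

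\paragraph{Learning Objective.} The symbol $\E_\pi$ averages over a fresh trajectory of the policy $\pi$, with everything computed by the algorithm held fixed. Inside $\E_\pi$, a function with step index $h$ is evaluated at $(s_h,a_h)$. Let $V_1^\pi(s_1)=\sum_h\E_\pi[r_h]$ and let $\pi^\star$ be an optimal policy. The uniform mixture $\overline\pi_K$ of $\pi_1,\dots,\pi_K$ has suboptimality
\[
\SubOpt(\overline\pi_K)=\frac1K\sum_{k=1}^K\bigl(V_1^{\pi^\star}(s_1)-V_1^{\pi_k}(s_1)\bigr)\le H .
\]
The notation $\tO$ hides polylogarithmic factors in $K$, $H$, $d_\phi$, $d_x$, $|\cA|$, $1/\delta$ and the batch size $N$.

\paragraph{Log-Linear Policy.} Given features $\bm x(s,a)\in\R^{d_x}$ with $\|\bm x\|\le1$, the policy in episode $k$ has the form $\pi_{k,h}(a\mid s)\propto\exp(\bm x(s,a)^\top\bth_{k,h})$.

\section{The Actor-Critic Framework}
\label{sec:alg}

We now recall the algorithm. It starts from $\bth_{1,h}=\bm0$ and $\bw^{(m)}_{0,h}=\bm0$, and each episode $k\in[K]$ has three stages.

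\begin{enumerate}
\item \textbf{Data.} On-policy, $\cD_k$ consists of $N$ new independent trajectories of $\pi_k$. Off-policy, $\cD_k$ is $\cD_{k-1}$ together with one new trajectory of $\pi_k$, and $\cD_0=\emptyset$. For the $i$-th trajectory $\tau_i$ in $\cD_k$, write $\bphi_{i,h}=\bphi(s_{i,h},a_{i,h})$.

\item \textbf{Critic.} Set $\hV_{k,H+1}=0$. For $h=H,\dots,1$, the ridge loss with unit regularization has gradient $\bL_{k,h}(\bw-\hw_{k,h})$, where
\[
\bL_{k,h}=I+\sum_{\tau_i\in\cD_k}\bphi_{i,h}\bphi_{i,h}^\top,\qquad
\hw_{k,h}=\bL_{k,h}^{-1}\sum_{\tau_i\in\cD_k}\bphi_{i,h}\bigl[r_h(s_{i,h},a_{i,h})+\hV_{k,h+1}(s_{i,h+1})\bigr].
\]
For each $m\in[M]$, obtain $\bw^{(m)}_{k,h}$ from $\bw^{(m)}_{k-1,h}$ by $J_k$ steps of
\begin{equation}\label{eq:lmc}
\bw\gets\bw-\alpha_{k,h}\bL_{k,h}(\bw-\hw_{k,h})+\sqrt{\alpha_{k,h}/\beta}\,\bm\nu ,
\end{equation}
each with a fresh $\bm\nu\sim\mathcal N(\bm0,I)$. With $\Clip$ denoting projection onto an interval, set
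\[
\hQ_{k,h}=\Clip_{[0,H-h+1]}\Bigl(\max_{m}\bphi^\top\bw^{(m)}_{k,h}\Bigr),\qquad
\hV_{k,h}(s)=\sum_a\pi_{k,h}(a\mid s)\hQ_{k,h}(s,a).
\]

\item \textbf{Actor.} Choose a log-linear $\pi_{k+1}$ to approximate the policy $\pi_{k+1/2,h}(a\mid s)\propto\pi_{k,h}(a\mid s)\exp(\eta\hQ_{k,h}(s,a))$. PNPG does this by the regression in Section~\ref{sec:proj}. We allow any rule based on the history.
\end{enumerate}

The \emph{projection error} of the run is
\begin{equation}\label{eq:eproj}
\eproj=\frac H\eta\,\max_{k,h}\,\sup_{s,a}\,\log\frac{\pi_{k+1/2,h}(a\mid s)}{\pi_{k+1,h}(a\mid s)}\ \ge0 .
\end{equation}
\citet{lin2026optimistic} define it using the supremum of $D_{\mathrm{KL}}(u\,\|\,\pi_{k+1,h}(\cdot\mid s))-D_{\mathrm{KL}}(u\,\|\,\pi_{k+1/2,h}(\cdot\mid s))$ over $s$ and distributions $u$ on $\cA$. This difference is linear in $u$, so the two definitions coincide.

\paragraph{Parameters.} Fix $\delta\in(0,1)$ and any integer $M\ge6\log(16KH/\delta)$. The two settings differ in the largest sample size $n$ and in a dimension $p$:
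\[
(n,p)=(N,\ Md_\phi)\quad\text{on-policy},\qquad (n,p)=(K,\ Md_\phi+d_x)\quad\text{off-policy}.
\]
Put $R=16KHnp|\cA|/\delta$, $L=\log R$ and $\Gamma=4H\sqrt{pL}$. Note that $p\ge M\ge16$ and $L\ge1$. Let $\kappa_k$ be the largest condition number among $\bL_{k,1},\dots,\bL_{k,H}$. Throughout, we take
\begin{equation}\label{eq:params}
\eta=\sqrt{\frac{2\log|\cA|}{KH^2}},\qquad
\alpha_{k,h}=\frac1{2\lambda_{\max}(\bL_{k,h})},\qquad
\beta=\frac1{4\Gamma^2},\qquad J_k=\lceil8\kappa_kL\rceil .
\end{equation}
The theorems of \citet{lin2026optimistic} prescribe $\eta$ and $N$ and assert that suitable critic parameters exist. Our two step sizes are theirs, and their value of $M$ is admissible here. For that value, our $\beta$ and $J_k$ have the same order as theirs up to logarithmic factors.

\section{Analyzing the Actor: One Telescoping Sum}
\label{sec:actor}

This section contains what we need about the actor. The proofs are in Appendix~\ref{app:actor}.

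\subsection{Regret and Log-Probabilities}

The classical potential argument for exponential weights \citep[Theorem 2.2]{cesa2006} bounds $\log\pi_{k,h}(a\mid s)$ from below. We draw two conclusions from that inequality.

\begin{lemma}\label{lem:actor}
On every run and for all $(h,s,a)$,
\[
\sum_{k=1}^K\bigl(\hQ_{k,h}(s,a)-\hV_{k,h}(s)\bigr)\le H\sqrt{K\log|\cA|}+\frac{K\eproj}H .
\]
If $\eproj\le H$, then also $-5K|\cA|\le\log\pi_{k,h}(a\mid s)\le0$ for all $k\in[K]$.
\end{lemma}

The condition $\eproj\le H$ costs nothing, because the final bound is trivial when it fails.

\subsection{The Projection Error of PNPG}
\label{sec:proj}

The policy $\pi_{k+1/2,h}$ has logits $z_{k,h}=\bm x^\top\bth_{k,h}+\eta\hQ_{k,h}$. PNPG fixes a finitely supported distribution $\rho$ on $\cS\times\cA$ with $\bm G=\E_\rho[\bm x\bm x^\top]\succ0$, and approximately minimizes $\ell_{k,h}(\bth)=\E_\rho[(\bm x^\top\bth-z_{k,h})^2]$. Assumptions 4.1 and 4.2 of \citet{lin2026optimistic} state that, on every run and for all $(k,h)$,
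\begin{equation}\label{eq:assumptions}
\min_{\bth}\|\bm x^\top\bth-z_{k,h}\|_\infty^2\le\ebias,\qquad
\ell_{k,h}(\bth_{k+1,h})-\min_{\bth}\ell_{k,h}(\bth)\le\eopt .
\end{equation}
Our main theorem does not use them. They serve only to bound $\eproj$ through the next lemma. It is their Lemma 4.1, and for completeness we include their argument in condensed form.

\begin{lemma}\label{lem:proj}
Let $\chi_G=\sup_{s,a}\|\bm x(s,a)\|_{\bm G^{-1}}$. Under \eqref{eq:assumptions}, $\eproj\le\frac{2H}\eta\bigl((1+\chi_G)\sqrt{\ebias}+\chi_G\sqrt{\eopt}\bigr)$.
\end{lemma}

\section{Analyzing the Critic: Optimism on Average}
\label{sec:critic}

This section controls the critic, with proofs in Appendix~\ref{app:critic}. Define the regression target, the Bellman error and the confidence width as the following functions on $\cS\times\cA$:
\[
\cT_{k,h}=r_h+\mathbb{P}_h\hV_{k,h+1},\qquad \xi_{k,h}=\cT_{k,h}-\hQ_{k,h},\qquad b_{k,h}=\|\bphi\|_{\bL_{k,h}^{-1}} .
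\]
Both $\cT_{k,h}$ and $\hQ_{k,h}$ take values in $[0,H-h+1]$. Let $\cF_{k,h}$ be the $\sigma$-field of everything that happens before the critic draws its noise at step $h$ of episode $k$. It determines $\pi_k$, $\cD_k$, $\hw_{k,h}$ and the starting points $\bw^{(m)}_{k-1,h}$.

\subsection{The LMC Samples and the Ridge Estimate}

On a quadratic loss, LMC returns the minimizer plus Gaussian noise and a small remainder \citep{xu2022,ishfaq2024}.

\begin{lemma}\label{lem:lmc}
We can write $\bw^{(m)}_{k,h}=\hw_{k,h}+\bz^{(m)}_{k,h}+\bm e^{(m)}_{k,h}$ so that:
\begin{enumerate}
\item[(a)] given $\cF_{k,h}$, the vectors $\bz^{(1)}_{k,h},\dots,\bz^{(M)}_{k,h}$ are i.i.d.\ $\mathcal N(\bm0,\bm\Sigma_{k,h})$, where $\Gamma^2\bL_{k,h}^{-1}\preceq\bm\Sigma_{k,h}\preceq4\Gamma^2\bL_{k,h}^{-1}$;
\item[(b)] with probability at least $1-\delta/4$, $\|\bw^{(m)}_{k,h}\|\le R^3$ and $\|\bm e^{(m)}_{k,h}\|\le1/R$ for all $(k,h,m)$.
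\end{enumerate}
\end{lemma}

For the ridge estimate we cover the possible value functions, as in \citet{jin2020} and \citet{lin2026optimistic}. By Lemma~\ref{lem:actor}, a single ball in a $p$-dimensional space suffices.

\begin{lemma}\label{lem:ridge}
With probability at least $1-\delta/4$, the following implication holds. If $\eproj\le H$ and $\|\bw^{(m)}_{k,h}\|\le R^3$ for all $(k,h,m)$, then $|\bphi^\top\hw_{k,h}-\cT_{k,h}|\le\Gamma b_{k,h}$ on $\cS\times\cA$ for all $(k,h)$.
\end{lemma}

\subsection{Averaged Optimism and Error Bound}

The next lemma is the central step. It replaces the pointwise guarantee in \citet[Lemma 5.1]{lin2026optimistic}.

\begin{lemma}\label{lem:average}
With probability at least $1-3\delta/4$, either $\eproj>H$ or
\[
\sum_{k,h}\bigl(\E_{\pi^\star}[\xi_{k,h}]-\E_{\pi_k}[\xi_{k,h}]\bigr)\le2H+4\Gamma\sqrt L\sum_{k,h}\E_{\pi_k}[b_{k,h}] .
\]
\end{lemma}

At any one state-action pair, the perturbation is a maximum of $M$ scalar Gaussians, and it acts like a bonus except with tiny probability. The same then holds at a pair drawn from $\pi^\star$ or $\pi_k$, since neither policy depends on the noise of episode $k$. This reasoning would fail for a policy that is greedy with respect to $\hQ_k$.

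\section{Sample Complexity Analysis}
\label{sec:main}

We first prove one bound for both settings, and then specialize it in Sections~\ref{sec:on} and~\ref{sec:off}.

\begin{theorem}\label{thm:main}
Run the algorithm of Section~\ref{sec:alg} in either setting, with any log-linear actor, any $M\ge6\log(16KH/\delta)$ and the parameters \eqref{eq:params}. With probability at least $1-\delta$,
\[
\SubOpt(\overline\pi_K)\le H^2\sqrt{\frac{\log|\cA|}K}+32H^2\sqrt{\frac{d_\phi\,p\,L^3}n}+\frac{2H}K+\eproj .
\]
\end{theorem}

\begin{proof}
The bound holds on every run with $\eproj>H$, so only the remaining runs matter.

\textbf{Regret Decomposition.} We use the decomposition of \citet{cai2020}. For any policy $\pi$, telescoping along a trajectory gives
\[
V_1^\pi(s_1)-\hV_{k,1}(s_1)=\sum_h\E_\pi\bigl[r_h+\mathbb{P}_h\hV_{k,h+1}-\hV_{k,h}\bigr]=\sum_h\E_\pi\bigl[\xi_{k,h}+\hQ_{k,h}-\hV_{k,h}\bigr].
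\]
Subtract the case $\pi=\pi_k$ from the case $\pi=\pi^\star$. Since $\E_{\pi_k}[\hQ_{k,h}-\hV_{k,h}]=0$,
\[
K\SubOpt(\overline\pi_K)=\underbrace{\sum_{k,h}\E_{\pi^\star}\bigl[\hQ_{k,h}-\hV_{k,h}\bigr]}_{\text{(I)}}+\underbrace{\sum_{k,h}\bigl(\E_{\pi^\star}[\xi_{k,h}]-\E_{\pi_k}[\xi_{k,h}]\bigr)}_{\text{(II)}} .
\]

\textbf{Bounding Term (I).} Lemma~\ref{lem:actor} gives $\text{(I)}\le H^2\sqrt{K\log|\cA|}+K\eproj$.

\textbf{Bounding Term (II).} Apply the potential bound of Lemma~\ref{lem:mart}(b) with $t=L$, and recall that adding data can only decrease a width. On-policy, applying it to $\cD_k$ gives $N\,\E_{\pi_k}[b_{k,h}^2]\le4d_\phi L$. Off-policy, applying it to $\cD_K$ gives $\sum_k\E_{\pi_k}[b_{k,h}^2]\le4d_\phi L$. There are at most $KH$ applications, so the total failure probability is at most $KH/R\le\delta/4$. In both settings we obtain $\frac1K\sum_k\E_{\pi_k}[b_{k,h}^2]\le4d_\phi L/n$ for every $h$. By Lemma~\ref{lem:average} and the Cauchy--Schwarz inequality, with probability at least $1-\delta$, either $\eproj>H$ or
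\[
\text{(II)}\le2H+4\Gamma\sqrt L\cdot KH\sqrt{4d_\phi L/n}=2H+32KH^2\sqrt{d_\phi\,p\,L^3/n}.
\]
Adding the two bounds and dividing by $K$ proves the theorem.
\end{proof}

Both corollaries below take $M=\lceil6\log(16KH/\delta)\rceil$ and $\epsilon\in(0,H]$. For larger $\epsilon$, every policy is $\epsilon$-optimal.

\subsection{On-Policy Setting}
\label{sec:on}

Substituting $n=N$ and $p=\tO(d_\phi)$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:on}
On-policy, for any $N\ge d_\phi^2K/\log|\cA|$, with probability at least $1-\delta$,
\[
\SubOpt(\overline\pi_K)\le\tO\bigl(H^2/\sqrt K\bigr)+\eproj .
\]
With $K=\lceil H^4\epsilon^{-2}\log|\cA|\rceil$ and the least such $N$, the suboptimality is at most $\tO(\epsilon)+\eproj$ after $KN=\tO(d_\phi^2H^8\epsilon^{-4})$ trajectories.
\end{corollary}

\paragraph{Comparison to \citet[Theorem 6.1]{lin2026optimistic}.} That theorem asserts the bound $\tO(H^2/\sqrt K+\eproj)$ for PNPG under \eqref{eq:assumptions}, with $N=\lceil d_\phi^4K/\log|\cA|\rceil$ and hence $\tO(d_\phi^4H^8\epsilon^{-4})$ trajectories. Corollary~\ref{cor:on} includes this batch size, and Lemma~\ref{lem:proj} supplies the accompanying control of $\eproj$.

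\subsection{Off-Policy Setting}
\label{sec:off}

Now substitute $n=K$ and $p=\tO(d_\phi+d_x)$.

\begin{corollary}\label{cor:off}
Off-policy, with probability at least $1-\delta$,
\[
\SubOpt(\overline\pi_K)\le\tO\Biggl(H^2\sqrt{\frac{d_\phi^2+d_\phi d_x}K}\Biggr)+\eproj .
\]
Any $K\ge(\log|\cA|+d_\phi^2+d_\phi d_x)H^4\epsilon^{-2}$ gives suboptimality at most $\tO(\epsilon)+\eproj$, so $\tO((d_\phi^2+d_\phi d_x)H^4\epsilon^{-2})$ trajectories suffice.
\end{corollary}

\paragraph{Comparison to \citet[Theorem 6.2]{lin2026optimistic}.} That theorem has $d_\phi^4+d_\phi^2d_x$ in place of $d_\phi^2+d_\phi d_x$, and its logarithmic factors also involve $1/\lambda_{\min}(\bm G)$. It therefore follows from Corollary~\ref{cor:off}. Neither implication depends on reducing $M$. If we keep their $M=\tO(d_\phi)$, then $d_\phi p=\tO(d_\phi^3)$ on-policy and $d_\phi p=\tO(d_\phi^3+d_\phi d_x)$ off-policy, which gives the third row of Table~\ref{tab} and matches their bounds for UCB.

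\section{Conclusion}

Because the actor commits to a policy before the critic samples, the critic's perturbation needs to act like a bonus only on average. This observation removes the uniform Gaussian estimates from the analysis, together with the powers of $d_\phi$ that they cost. As in \citet{lin2026optimistic}, the guarantee is informative only when $\eproj$ is small, and $\eproj$ is a supremum over all states. We leave open whether the off-policy bound survives when this supremum is also replaced by an average.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem[Cai et~al.(2020)]{cai2020}
Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang. Provably efficient exploration in policy optimization. In \emph{ICML}, 2020.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
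N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Ishfaq et~al.(2021)]{ishfaq2021}
H.~Ishfaq, Q.~Cui, V.~Nguyen, A.~Ayoub, Z.~Yang, Z.~Wang, D.~Precup, and L.~F. Yang. Randomized exploration in reinforcement learning with general value function approximation. In \emph{ICML}, 2021.
\bibitem[Ishfaq et~al.(2024)]{ishfaq2024}
H.~Ishfaq, Q.~Lan, P.~Xu, A.~R. Mahmood, D.~Precup, A.~Anandkumar, and K.~Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. In \emph{ICLR}, 2024.
\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.
\bibitem[Kitamura et~al.(2026)]{kitamura2026}
T.~Kitamura, S.~Liu, and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.
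\bibitem[Lin et~al.(2026a)]{lin2026optimistic}
M.~Q. Lin, R.~Asad, K.~Tan, H.~Ishfaq, C.~Szepesv\'ari, and S.~Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.
\bibitem[Lin et~al.(2026b)]{lin2026concave}
M.~Q. Lin, A.~Magd, and S.~Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem[Nguyen-Tang and Arora(2023)]{nguyen2023}
T.~Nguyen-Tang and R.~Arora. VIPeR: Provably efficient algorithm for offline RL with neural function approximation. In \emph{ICLR}, 2023.
\bibitem[Xu et~al.(2022)]{xu2022}
P.~Xu, H.~Zheng, E.~Mazumdar, K.~Azizzadenesheli, and A.~Anandkumar. Langevin Monte Carlo for contextual bandits. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for the Actor}
\label{app:actor}

\subsection{Regret and Log-Probabilities (Proof of Lemma~\ref{lem:actor})}

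Fix $(h,s)$ and drop them from the notation. By Hoeffding's lemma, the normalizing constant of $\pi_{k+1/2}$ is at most $\exp(\eta\hV_k+\eta^2H^2/8)$. Together with \eqref{eq:eproj}, this gives
\[
\log\pi_{k+1}(a)\ge\log\pi_k(a)+\eta\bigl(\hQ_k(a)-\hV_k\bigr)-\eta^2H^2/8-\eta\eproj/H .
\]
We sum over episodes, using $\pi_1(a)=1/|\cA|$ and $K\eta^2H^2=2\log|\cA|$. For $0\le k\le K$,
\[
0\ge\log\pi_{k+1}(a)\ge\eta\sum_{i=1}^k\bigl(\hQ_i(a)-\hV_i\bigr)-\tfrac54\log|\cA|-K\eta\eproj/H .
\]
Taking $k=K$ and dividing by $\eta$ proves the first claim, since $5/(4\sqrt2)\le1$. If $\eproj\le H$, then the right-hand side is at least $-2K\eta H-\frac54\log|\cA|\ge-5K|\cA|$, which proves the second. \qed

\subsection{Projection Error (Proof of Lemma~\ref{lem:proj})}

Fix $(k,h)$. Let $\bth^\dagger$ attain the first minimum in \eqref{eq:assumptions}, and let $\bth^\circ$ minimize $\ell_{k,h}$. As $\ell_{k,h}(\bth)=\ell_{k,h}(\bth^\circ)+\|\bth-\bth^\circ\|_{\bm G}^2$, we have $\|\bth_{k+1,h}-\bth^\circ\|_{\bm G}^2\le\eopt$ and $\|\bth^\dagger-\bth^\circ\|_{\bm G}^2\le\ell_{k,h}(\bth^\dagger)\le\ebias$. Hence
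\[
\|\bm x^\top\bth_{k+1,h}-z_{k,h}\|_\infty\le\sqrt{\ebias}+\chi_G\|\bth_{k+1,h}-\bth^\dagger\|_{\bm G}\le(1+\chi_G)\sqrt{\ebias}+\chi_G\sqrt{\eopt}.
\]
Moving every logit by at most $c$ moves every log-probability by at most $2c$, so the claim follows from \eqref{eq:eproj}. \qed

\section{Proofs for the Critic}
\label{app:critic}

In this section we omit the indices $(k,h,m)$ when they are fixed.

\subsection{The LMC Samples (Proof of Lemma~\ref{lem:lmc})}

Let $\bm A=I-\alpha\bL$. Unrolling \eqref{eq:lmc} gives the decomposition, with
\[
\bm e=\bm A^{J}(\bw_{k-1}-\hw_k),\qquad \bz=\sqrt{\alpha/\beta}\,\sum_{j=0}^{J-1}\bm A^j\bm\nu_{J-j}.
\]
An eigenvalue $\lambda$ of $\bL$ corresponds to the eigenvalue $q=1-\alpha\lambda\in[\frac12,1-\frac1{2\kappa}]$ of $\bm A$, so $0\preceq\bm A^J\preceq R^{-4}I$. Given $\cF_{k,h}$, the $M$ vectors $\bz$ are i.i.d.\ centered Gaussians. On the same eigenvector, their covariance has the eigenvalue
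\[
\frac\alpha\beta\sum_{j=0}^{J-1}q^{2j}=\frac{4\Gamma^2}\lambda\cdot\frac{1-q^{2J}}{1+q}\in\Bigl[\frac{\Gamma^2}\lambda,\frac{4\Gamma^2}\lambda\Bigr].
\]
This proves (a).

For (b), let $W=\sum_{k,h,m}\bigl(\|\hw_{k,h}\|+\|\bz^{(m)}_{k,h}\|\bigr)$. From $\bw_k=\bm A^J\bw_{k-1}+(I-\bm A^J)\hw_k+\bz_k$ we get $\|\bw_k\|\le\|\bw_{k-1}\|+\|\hw_k\|+\|\bz_k\|$. Hence $W$ bounds every $\|\bw_k\|$ and every $\|\bw_{k-1}-\hw_k\|$. Since $\bL\succeq I$, we have $\|\hw\|\le nH\le R$ and $\E\|\bz\|\le2\Gamma\sqrt{d_\phi}\le2R^2d_\phi$. Therefore $\E W\le3KHpR^2\le\delta R^3/4$. By Markov's inequality, $W\le R^3$ with probability at least $1-\delta/4$, and then $\|\bm e\|\le R^{-4}W\le1/R$. \qed

\subsection{The Ridge Estimate (Proof of Lemma~\ref{lem:ridge})}

Fix $(k,h)$. For $V\colon\cS\to[0,H]$, let
\begin{equation}\label{eq:S}
\bm S(V)=\sum_{\tau_i\in\cD_k}\bphi_{i,h}\bigl[V(s_{i,h+1})-\mathbb{P}_hV(s_{i,h},a_{i,h})\bigr].
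\end{equation}
As the MDP is linear and $0\le\hV_{k,h+1}\le H-1$, we have $\cT=\bphi^\top\bw^\star$ with $\|\bw^\star\|\le H\sqrt{d_\phi}$. The definition of $\hw$ gives $\bL(\hw-\bw^\star)=\bm S(\hV_{k,h+1})-\bw^\star$. By the Cauchy--Schwarz inequality,
\[
|\bphi^\top\hw-\cT|\le\bigl(\|\bm S(\hV_{k,h+1})\|_{\bL^{-1}}+H\sqrt{d_\phi}\bigr)\,b .
\]
It thus suffices to show $\|\bm S(\hV_{k,h+1})\|_{\bL^{-1}}\le3H\sqrt{pL}$. This is trivial for $h=H$, so let $h<H$.

Fix an action $a_0$. Consider tuples of functions $u=(f,g_1,\dots,g_M)$ of the form $f(s,a)=(\bm x(s,a)-\bm x(s,a_0))^\top\bth$ and $g_m=\bphi^\top\bw_m$, normed by the largest of their supremum norms. Put
\[
V_u(s)=\sum_a\frac{e^{f(s,a)}}{\sum_{a'}e^{f(s,a')}}\,\Clip_{[0,H-h]}\Bigl(\max_mg_m(s,a)\Bigr).
\]
On-policy, $\pi_k$ is known before $\cD_k$ is collected, so we freeze $f$ at $\bth=\bth_{k,h+1}$ and remove it from the tuple. In either setting the tuples form a normed space of dimension at most $p$. Under the hypotheses of the lemma, $\hV_{k,h+1}=V_u$ for some $u$ of norm at most $R^3$. Indeed, $|g_m|\le R^3$, and $f(s,a)=\log\pi_{k,h+1}(a\mid s)-\log\pi_{k,h+1}(a_0\mid s)$ satisfies $|f|\le5K|\cA|\le R^3$ by Lemma~\ref{lem:actor}.

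Take a $(1/n)$-net of the ball of radius $R^3$ with at most $(1+2nR^3)^p\le R^{4p}$ points. Apply Lemma~\ref{lem:mart}(a) with $t=5pL$ to $V_v$, for every net point $v$ and every $(k,h)$. Except with probability $KHR^{-p}\le\delta/4$, all of them satisfy $\|\bm S(V_v)\|_{\bL^{-1}}\le2H\sqrt{pL}$.

Finally, $V_u(s)$ is $1$-Lipschitz in $(g_1,\dots,g_M)$. It is $H$-Lipschitz in $f$, because its derivative in a direction $f'$ is the covariance, under the softmax distribution, of $f'(s,\cdot)$ and a function with values in $[0,H]$. So the net point $v$ nearest to $u$ has $\|V_u-V_v\|_\infty\le2H/n$. Since \eqref{eq:S} has at most $n$ terms and $pL\ge16$,
\[
\|\bm S(V_u)\|_{\bL^{-1}}\le\|\bm S(V_v)\|_{\bL^{-1}}+4H\le3H\sqrt{pL},
\]
as required. \qed

\subsection{Optimism on Average (Proof of Lemma~\ref{lem:average})}

Define the random set on which the perturbation is too small or too large:
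\[
B_{k,h}=\Bigl\{(s,a):\ \max_m\bphi(s,a)^\top\bz^{(m)}_{k,h}\notin\bigl[\Gamma b_{k,h}(s,a),\ 3\Gamma\sqrt L\,b_{k,h}(s,a)\bigr]\Bigr\}.
\]
Fix $(s,a)$ and condition on $\cF_{k,h}$. By Lemma~\ref{lem:lmc}(a), the maximum has the law of $\sigma\max_mZ_m$, where the $Z_m$ are independent standard Gaussians and $\sigma\in[\Gamma b,2\Gamma b]$. Hence
\[
\Pr\bigl((s,a)\in B_{k,h}\mid\cF_{k,h}\bigr)\le\Pr(Z_1<1)^M+M\Pr\bigl(Z_1>\tfrac32\sqrt L\bigr)\le e^{-M/6}+\frac MR\le\frac\delta{8KH}.
\]
The laws of $(s_h,a_h)$ under $\pi^\star$ and under $\pi_k$ are determined by $\cF_{k,h}$, so we may integrate this bound against them. By Tonelli's theorem, the random variable
\[
X=\sum_{k,h}\bigl(\E_{\pi^\star}[\mathbf 1_{B_{k,h}}]+\E_{\pi_k}[\mathbf 1_{B_{k,h}}]\bigr)
\]
has mean at most $\delta/4$. Thus $X\le1$ with probability at least $1-\delta/4$.

Intersect this event with those of Lemmas~\ref{lem:lmc}(b) and~\ref{lem:ridge}, and suppose that $\eproj\le H$. Outside $B_{k,h}$, adding the ridge error, the perturbation and the remainder gives
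\[
-1/R\ \le\ \max_m\bphi^\top\bw^{(m)}-\cT\ \le\ 4\Gamma\sqrt L\,b+1/R .
\]
Clipping moves the maximum toward $\cT$ without crossing it, because $\cT$ lies in the clipping interval. So $-\xi=\hQ-\cT$ obeys the same two bounds outside $B_{k,h}$. On $B_{k,h}$ we use $|\xi|\le H$. Therefore, on all of $\cS\times\cA$,
\[
\xi_{k,h}\le1/R+H\mathbf 1_{B_{k,h}},\qquad-\xi_{k,h}\le4\Gamma\sqrt L\,b_{k,h}+1/R+H\mathbf 1_{B_{k,h}} .
\]
Apply $\E_{\pi^\star}$ to the first inequality and $\E_{\pi_k}$ to the second, and sum over $(k,h)$. The claim follows since $2KH/R+HX\le2H$. \qed

\section{Technical Tools}
\label{app:tools}

We use three textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $Y$ takes values in $[0,H]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2H^2/8}$ for all $\lambda\in\R$.
\item \emph{Volumetric bound.} In a normed space of dimension at most $p$, a ball of radius $r$ has a $\Delta$-net with at most $(1+2r/\Delta)^p$ points.
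\item \emph{Gaussian tails.} If $Z\sim\mathcal N(0,1)$, then $\Pr(Z>t)\le e^{-t^2/2}$ for $t\ge0$, and $\Pr(Z<1)<0.842<e^{-1/6}$.
\end{itemize}

Part (a) of the last lemma is the self-normalized bound of \citet{abbasi2011} at a fixed time, with their mixture proof. Part (b) merges their elliptical potential argument with the usual multiplicative Chernoff argument.

\begin{lemma}\label{lem:mart}
Fix $(k,h)$ and $t>0$. List the trajectories of $\cD_k$ in the order of collection, let $\pi^{(i)}$ be the policy that generates $\tau_i$, and let $\bL_i=I+\sum_{j\le i}\bphi_{j,h}\bphi_{j,h}^\top$ and $\bL=\bL_{k,h}$. Let $V\colon\cS\to[0,H]$ be determined before $\tau_1$ is collected, and let $\bm S(V)$ be as in \eqref{eq:S}. Each of the following holds with probability at least $1-e^{-t}$:
\[
\textup{(a)}\ \ \|\bm S(V)\|_{\bL^{-1}}^2\le\frac{H^2}4(d_\phi L+2t),\qquad\qquad
\textup{(b)}\ \ \sum_i\E_{\pi^{(i)}}\|\bphi(s_h,a_h)\|^2_{\bL_{i-1}^{-1}}\le2(d_\phi L+t).
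\]
\end{lemma}

\begin{proof}
For (a), fix $\bm y\in\R^{d_\phi}$. Applying Hoeffding's lemma to each $V(s_{i,h+1})$, conditionally on the history up to $a_{i,h}$, gives
\[
\E\exp\Bigl(\tfrac2H\bm y^\top\bm S(V)-\tfrac12\bm y^\top(\bL-I)\bm y\Bigr)\le1 .
\]
Averaging over $\bm y\sim\mathcal N(\bm0,I)$ and completing the square yields
\begin{equation}\label{eq:ma}
\E\Bigl[\exp\bigl(2\|\bm S(V)\|^2_{\bL^{-1}}/H^2\bigr)\big/\sqrt{\det\bL}\Bigr]\le1 .
\end{equation}
For (b), let $c_i=\|\bphi_{i,h}\|^2_{\bL_{i-1}^{-1}}\in[0,1]$, so that $\det\bL=\prod_i(1+c_i)$. Given the history before $\tau_i$, the mean $\bar c_i$ of $c_i$ is the $i$-th summand in (b). Since $1/(1+c)\le1-c/2$ on $[0,1]$, the conditional mean of $1/(1+c_i)$ is at most $e^{-\bar c_i/2}$. Hence
\begin{equation}\label{eq:mb}
\E\Bigl[\exp\Bigl(\tfrac12\sum\nolimits_i\bar c_i\Bigr)\big/\det\bL\Bigr]\le1 .
\end{equation}
Both claims follow from Markov's inequality applied to \eqref{eq:ma} and \eqref{eq:mb}, because $\log\det\bL\le d_\phi\log(1+n)\le d_\phi L$.
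\end{proof}

\end{document}
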